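# When Is One Pass Enough for Quantum State Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for learning a quantum state with incoherent measurements are usually proved against *one-pass* algorithms, which measure each copy once, choosing the measurement from earlier outcomes. An algorithm that never entangles its copies can do more: it can measure a copy partially, consult other copies, and return to it. We show that for testing and estimation this never gives an exponential advantage. If a promise problem about a $d$-dimensional state is solved by a measurement that is separable across $n$ copies, then a one-pass algorithm solves it with $\widetilde O((n\log d)^4)$ copies. The same holds for estimation in any metric, with the error radius tripled and the success probability lowered from $0.9$ to $2/3$. Nothing is assumed about the class of possible states. The bounds concern copies, not running time.

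We also characterize the incoherent copy complexity of every promise problem, up to a polynomial in it and $\log d$, by a parameter that refers to only one copy of the state. Finally, we show that the simulation fails for search problems: there is one that two passes solve with two copies, while one pass needs $\Omega(d^{1/4})$.

## 1 Introduction

We study what can be learned about an unknown $d$-dimensional state $\rho$ without entangling its copies. The standard model for this question is the learning tree [BCL20, ACQ22, CCHL21]. The algorithm measures a copy, discards it, and uses everything seen so far to choose the next measurement. We call such an algorithm *one-pass*.

Chen, Huang, Li, Liu and Sellke [CHLLS23] asked when this kind of adaptivity helps. For tomography they found that it is useless in trace distance and useful in infidelity. It is now known that on structured families it can even save exponentially many copies [GQZGW26].

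One pass is not the most that adaptivity allows. Suppose each copy sits in its own laboratory, and the laboratories exchange classical messages. One of them can read part of its copy, wait for news from the others, and only then decide how to measure the rest. These are the LOCC protocols. They are contained in the larger class of *separable* measurements, whose outcomes are products of positive operators on the individual copies. A lower bound for learning trees says nothing, on its face, about either class. So it does not by itself show that a task requires entanglement between copies.

The trace distance bound of [CHLLS23] is an exception. It controls the tilt of the posterior separately for each sequence of outcomes, and never uses the order in which they were produced. It therefore applies to separable measurements too. This raises a general question: *is the learning tree, up to polynomial factors, as strong as any way of measuring without entanglement?*

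**Our Results.** For testing and estimation the answer is yes.

**Theorem 1.1** (Informal, see Theorem 3.4 and Corollary 3.5). *Any promise problem about a $d$-dimensional state that is solved by a separable measurement on $n$ copies is solved by a one-pass algorithm on $\widetilde O((n\log d)^4)$ copies. With the same overhead, a separable estimator that has error at most $r$ in some metric with probability $0.9$ yields a one-pass estimator that has error at most $3r$ with probability $2/3$.*

Thus every learning-tree lower bound for a promise problem that is superpolynomial, or exponential, in the number of qubits remains so against LOCC and separable measurements. It does not matter how the lower bound was proved.

Our second result identifies what makes a problem hard in all of these models. Call a prior over states *$k$-opaque* if no measurement of one copy reveals more than $1/k$ nats about any $k$-bit summary of the state. The *opacity* of a promise problem is the largest $k$ for which some $k$-opaque prior gives each answer probability at least $1/4$.

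**Theorem 1.2** (Informal, see Theorem 5.2). *For a promise problem of opacity $k\ge1$, the one-pass and separable copy complexities both lie between $k^{1/3}$ and $k^3$, up to factors polylogarithmic in $k$ and $d$.*

A difficulty stressed in [CHLLS23] is that existing methods compared a single state with a mixture, while general tasks call for comparing two mixtures. The proof of Theorem 1.2 shows that the first kind of comparison suffices up to a polynomial loss. A hard promise problem always has a mixture of yes-instances and a mixture of no-instances that are both hard to distinguish from the same single state.

The restriction to testing and estimation is necessary.

**Theorem 1.3** (Informal, see Theorem 6.1). *There is a search problem, with many valid answers for each state, that two passes over two copies solve with probability $1-d^{-1/2}$, but that needs $\Omega(d^{1/4})$ copies in one pass.*

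**Our Techniques.** By Theorem 1.3, a one-pass algorithm cannot reproduce the transcript of an LOCC protocol with few copies. Our simulator instead learns a state $\sigma$ on which the protocol has nearly the same acceptance probability as on $\rho$. It runs the protocol on one real copy and $n-1$ classically simulated copies of its current guess. A tilt inequality shows that this single-copy measurement is informative whenever the guess is bad.

That alone does not bound the number of steps, because $\rho$ has about $d^2$ parameters. The main step is to cover all states by $\exp(\mathrm{poly}(n,\log d))$ *convex* cells, on each of which the acceptance probability is nearly constant. Progress can then be measured by information about the cell.

**Comparison to Prior Work.** Lower bounds beyond the learning tree have been proved for particular problems, such as purity and product testing, using partial transposition [Har23, AB26]. We know of no earlier general simulation with overhead polylogarithmic in the dimension.

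The closest structural results are de Finetti theorems. Those of [BCY11, BH13] treat one-way LOCC, and a recent paper [dF26] treats full LOCC and PPT measurements. They say that a highly extendible state looks separable. Our inputs are already product states, and the issue is to find a good hypothesis using single-copy measurements. Our covering lemma also rests on the PPT condition, but its proof does not use [dF26].

For an explicit list of observables, a cover of this kind is due to Aaronson [Aar05]. Hasegawa, Kundu, Le Gall, Nishimura and Wang [HKL+25] extended his argument to restricted two-way LOCC measurements in their study of quantum fingerprinting.

Several tools are borrowed:

- The tilt inequality is a form of the Hellinger inequality for multiparty protocols [Jay09, BGM+16]. We prove it by averaging log-likelihoods, as in [CHLLS23].
- The Bayesian accounting of progress is standard in sequential decision making [RV16]. The upper bound in Section 5 uses entropy decrease under conditioning, as in [BH13].
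- The passage from a variance bound to matrix concentration follows Huang and Tropp [HT21].
- The estimator in Section 4.2 was suggested by the long-chain method for locally correctable codes [KM24].
- Section 4.4 is an entropy duality argument in the spirit of [BPST89], using the information bound for maxima from [RZ16].

**Additional Related Work.** The tomography bounds of [CHLLS23] have been extended to joint measurements of a bounded number of copies [KLMR26, NZ26], again in one pass. In local differential privacy, protocols that may return to a user can be exponentially stronger than those that may not [JMR20].

## 2 Technical Overview

**Notation.** Logarithms are natural and $d\ge2$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. The Schatten norms are $\|\cdot\|_p$, and $\|\cdot\|_{\mathsf{tr}},\|\cdot\|_F,\|\cdot\|_{\mathsf{op}}$ denote $p=1,2,\infty$. We use $H$ for Shannon entropy, $S$ for von Neumann entropy, and $\mathcal I$ for mutual information. All POVMs and priors have finite support.

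### 2.1 Preliminaries

**Definition 2.1.** A *one-pass algorithm* measures copies of $\rho$ one after another. Each POVM acts on one fresh copy and may depend on the earlier outcomes and on classical randomness.

**Definition 2.2.** A *separable measurement* on $n$ copies is a POVM with elements $A_x=A_{x,1}\otimes\cdots\otimes A_{x,n}$, where each $A_{x,i}\succeq0$. Its outcome distribution is $p_\rho(x)=\prod_i\operatorname{tr}(A_{x,i}\rho)$.

A *statistic* assigns to each outcome a matrix $0\preceq F_x\preceq I$, all of the same dimension, which is at most $d^n$. Its *response* is
$$Q(\rho)=\sum_x p_\rho(x)F_x .$$
If the $F_x$ are scalars we speak of a *separable test*, and $Q(\rho)$ is its acceptance probability.

Consider any finite protocol that applies instruments to individual copies, in any adaptive order. After refining the outcomes, the Kraus operator of each transcript is a tensor product. So the protocol is a separable measurement followed by classical processing.

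We use two standard facts. Let $\omega_Z$ be a state depending on a random variable $Z$, let $\omega=\mathbb E\,\omega_Z$, and let $\chi(Z)=S(\omega)-\mathbb E\,S(\omega_Z)$. If $\xi$ is the outcome of a fixed measurement of $\omega_Z$, then Holevo's bound and the quantum Pinsker inequality give
$$\mathcal I(Z;\xi)\le\chi(Z),\qquad \mathbb E\|\omega_Z-\omega\|_{\mathsf{tr}}^2\le2\chi(Z).\tag{1}$$

### 2.2 The Simulation

Suppose $\rho$ is drawn from a prior, and let $\kappa$ be the index of its cell, out of $N$. The simulator keeps the posterior mean $\sigma$. For the analysis, let $\rho'$ be the posterior mean given $\kappa$ as well. By convexity $\rho'$ lies in the same cell as $\rho$, so $Q(\rho')\approx Q(\rho)$.

If $Q(\sigma)$ is typically far from $Q(\rho')$, the tilt inequality shows that the next outcome carries $\Omega(1/n)$ nats about $\kappa$. This can happen for only $O(n\log N)$ steps.

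### 2.3 The Cover

The cells are balls in the seminorm $\|\Lambda(\cdot)\|_{\mathsf{op}}$, where $\Lambda(\alpha)$ is the operator left on the other copies after $\alpha$ is inserted in one slot. For the swap operator we would have $\Lambda(\alpha)=\alpha$, and $\exp(\Omega(d))$ balls would be needed. Separability rules this out by keeping the partial transpose bounded.

To exploit this, we take a packing and place on it a high-entropy distribution under which every $m$-copy observable fluctuates less than its own measurement noise. We then estimate a high power of $I+h\Lambda(\alpha)$ from $m$ copies with small relative noise in Frobenius norm. So this power is concentrated. High powers detect the operator norm, and it follows that the distribution has a large atom. This is compatible with high entropy only if the packing is small.

## 3 Proof of the Simulation Theorem

Fix a separable measurement on $n$ copies and a statistic with response $Q$.

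### 3.1 The Tilt of a Separable Measurement

For a state $\sigma$, define a single-copy POVM with outcomes $(i,x)$ by
$$E^\sigma_{i,x}=\frac1n\,A_{x,i}\prod_{j\ne i}\operatorname{tr}(A_{x,j}\sigma).$$
For each $i$ these elements sum over $x$ to $I/n$, because $\sum_xA_x=I$. Write $E^\sigma(\rho)$ for the outcome distribution on $\rho$.

**Lemma 3.1.** *For all states $\rho,\sigma$,*
$$\|Q(\rho)-Q(\sigma)\|_{\mathsf{op}}\le\mathrm{TV}(p_\rho,p_\sigma)\le4\sqrt{n\,\mathrm{KL}\big(E^\sigma(\rho)\,\|\,E^\sigma(\sigma)\big)} .$$

*Proof.* The first inequality holds because $0\preceq F_x\preceq I$. For the second, assume the divergence is finite. Draw $x\sim p_\sigma$ and put
$$L_i=\frac{\operatorname{tr}(A_{x,i}\rho)}{\operatorname{tr}(A_{x,i}\sigma)},\qquad u_i=\sqrt{L_i}-1,\qquad U=\sum_iu_i^2,\qquad \eta=\mathbb E\,U.$$
Finiteness gives $\mathbb EL_i=1$, so $\mathbb Eu_i=-\frac12\mathbb Eu_i^2$. Also $\eta/n$ is the sum of squared differences between $\sqrt{E^\sigma(\rho)}$ and $\sqrt{E^\sigma(\sigma)}$, which is at most the divergence. It suffices to prove $\mathrm{TV}(p_\rho,p_\sigma)\le4\sqrt\eta$, and we may assume $\eta\le1/16$.

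The likelihood ratios of $p_\rho$ and $p_{(\rho+\sigma)/2}$ against $p_\sigma$ are
$$L=\prod_iL_i,\qquad J=\prod_i\frac{1+L_i}{2}=\prod_i\Big(1+u_i+\frac{u_i^2}2\Big).$$
We have $\log(1+u+u^2/2)\ge u-u^2/2$: compare the argument with $e^u$ when $u\le0$, and with $1+u$ when $u\ge0$. Hence $\mathbb E[-\log J]\le\eta$, and Pinsker's inequality gives $\mathbb E(1-J)_+\le\sqrt{\eta/2}$.

If $U\le1/4$, then every $u_i\ge-1/2$, so $1+u_i+u_i^2/2\le(1+u_i)e^{u_i^2}$ and $\sqrt L\ge J(1-U)$. Therefore $1-\sqrt L\le(1-J)_++4U$. This last inequality is trivial when $U>1/4$. Finally,
$$\mathrm{TV}(p_\rho,p_\sigma)=\mathbb E(1-L)_+\le2\,\mathbb E(1-\sqrt L)_+\le\sqrt{2\eta}+8\eta\le4\sqrt\eta.\qquad\square$$

### 3.2 Construction of the Cells

Call a Hermitian operator $M$ on $\mathbb C^a\otimes\mathbb C^b$ *doubly bounded* if $\|M\|_{\mathsf{op}}\le1$ and $\|M^\Gamma\|_{\mathsf{op}}\le1$, where $\Gamma$ is the partial transpose. This condition depends neither on the basis nor on which side is transposed. Write
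$$\Lambda_M(\alpha)=\operatorname{tr}_1\big[(\alpha\otimes I)M\big].$$
States $\alpha_1,\dots,\alpha_N$ on $\mathbb C^a$ form a *$\delta$-packing for $M$* if $\|\Lambda_M(\alpha_i-\alpha_j)\|_{\mathsf{op}}>\delta$ whenever $i\ne j$. We prove the next lemma in Section 4.

**Lemma 3.2.** *If $M$ is doubly bounded and $0<\delta\le1$, every $\delta$-packing for $M$ satisfies*
$$\log N\lesssim\delta^{-2}\log^2(2/\delta)\,\log^3(2a)\,\log(2b).$$

**Lemma 3.3.** *For $0<\varepsilon\le1$, the states on $\mathbb C^d$ are covered by convex sets $\mathcal C_1,\dots,\mathcal C_N$ such that $\|Q(\rho)-Q(\rho')\|_{\mathsf{op}}\le\varepsilon$ whenever $\rho,\rho'$ lie in the same set, and*
$$\log N\lesssim\varepsilon^{-2}n^3\log^4(d)\log^2(2n/\varepsilon).$$

*Proof.* For each $i\in[n]$ let
$$M_i=\sum_xA_{x,i}\otimes\Big(\bigotimes_{j\ne i}A_{x,j}\otimes F_x\Big).$$
Then $0\preceq M_i\preceq I$. Transposing the first factor keeps every term positive, and the transposed POVM elements still sum to $I$. So $0\preceq M_i^\Gamma\preceq I$ too. Hence $M=\sum_iM_i\otimes|i\rangle\langle i|$ is doubly bounded, with $a=d$ and $b\le nd^{2n}$.

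Take a maximal $\delta$-packing $\rho_1,\dots,\rho_N$ for $M$ with $\delta=\varepsilon/(2n)$. Let $\mathcal C_k$ be the set of states $\rho$ with $\|\Lambda_M(\rho-\rho_k)\|_{\mathsf{op}}\le\delta$. These sets are convex and cover all states, and Lemma 3.2 bounds their number.

For $\rho,\rho'\in\mathcal C_k$, change $\rho^{\otimes n}$ into $\rho'^{\otimes n}$ one factor at a time. The change in response at step $i$ is a partial expectation of $\Lambda_{M_i}(\rho'-\rho)$ in a state of the other copies. Its norm is thus at most $2\delta$. Summing over $i$ gives $\varepsilon$. $\square$

### 3.3 Main Simulation

**Theorem 3.4.** *For every separable measurement on $n$ copies, every statistic, and every $0<\varepsilon\le1$, there is a one-pass algorithm using*
$$T\lesssim\Big(\frac{n\log d}{\varepsilon}\Big)^4\log^2\frac{2n}{\varepsilon}$$
*copies that, for every state $\rho$, outputs a state $\sigma$ with $\mathbb E\|Q(\rho)-Q(\sigma)\|_{\mathsf{op}}\le\varepsilon$. Every POVM element it uses is a nonnegative multiple of some $A_{x,i}$.*

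*Proof.* Take the cells of Lemma 3.3 with accuracy $\varepsilon/4$, and let $T=1+\lfloor256\,n\log N/\varepsilon^2\rfloor$.

First let $\rho$ be drawn from a known prior. At step $t$, having seen $z_{<t}$, compute $\sigma_t=\mathbb E[\rho\mid z_{<t}]$ and measure a fresh copy with $E^{\sigma_t}$ to obtain $z_t$. Output $\sigma_t$ for a uniformly random $t\in[T]$.

Let $\kappa$ be the index of the first cell containing $\rho$, and put $\rho'_t=\mathbb E[\rho\mid\kappa,z_{<t}]$. By convexity $\rho'_t\in\mathcal C_\kappa$. Outcome probabilities are linear in the state. So $z_t$ has law $E^{\sigma_t}(\sigma_t)$ given $z_{<t}$, and law $E^{\sigma_t}(\rho'_t)$ given $(\kappa,z_{<t})$. The chain rule yields
$$\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(E^{\sigma_t}(\rho'_t)\,\|\,E^{\sigma_t}(\sigma_t)\big)=\sum_{t=1}^T\mathcal I(\kappa;z_t\mid z_{<t})\le\log N.$$
By Lemma 3.1 and Jensen's inequality,
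$$\mathbb E\|Q(\rho)-Q(\sigma_t)\|_{\mathsf{op}}\le\frac\varepsilon4+\mathbb E\|Q(\rho'_t)-Q(\sigma_t)\|_{\mathsf{op}}\le\frac\varepsilon4+4\sqrt{\frac{n\log N}T}\le\frac\varepsilon2 .$$

To remove the prior, take a finite net of states of trace norm radius $\varepsilon/(4(T+n))$. For every prior on the net, we have an algorithm with average error at most $\varepsilon/2$. The error vectors of mixtures of these algorithms form a convex set in finite dimensions. By the minimax theorem, some finite mixture has expected error at most $3\varepsilon/4$ at every net point. The expected error of a $T$-copy algorithm is $(T+n)$-Lipschitz in $\rho$, so it is at most $\varepsilon$ everywhere. $\square$

A *promise problem* is a pair $\Pi=(\mathcal Y,\mathcal N)$ of disjoint nonempty sets of states. An algorithm solves it if, for every $\rho\in\mathcal Y\cup\mathcal N$, it names the right set with probability at least $2/3$. Let $\mathsf{One}(\Pi)$ and $\mathsf{Sep}(\Pi)$ be the fewest copies needed by a one-pass algorithm and by a separable test, respectively.

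**Corollary 3.5.**

*(a) If $n=\mathsf{Sep}(\Pi)$, then $n\le\mathsf{One}(\Pi)\lesssim(n\log d)^4\log^2(2n)$.*

*(b) Let $\phi$ map a set $\mathcal S$ of states into a metric space. Suppose a separable measurement on $n$ copies and an estimator $y(x)$ satisfy $\operatorname{dist}(y(x),\phi(\rho))\le r$ with probability at least $0.9$, for all $\rho\in\mathcal S$. Then a one-pass algorithm on $O((n\log d)^4\log^2(2n))$ copies has error at most $3r$ with probability at least $2/3$, for all $\rho\in\mathcal S$.*

*Proof.* (a) One-pass algorithms are separable, which gives the first inequality. For the second, apply Theorem 3.4 with $\varepsilon=1/20$ and accept if $Q(\sigma)>1/2$. By Markov's inequality the error probability is at most $6\varepsilon<1/3$.

(b) Use the statistic
$$F_x=\sum_{x'}\mathbf 1\{\operatorname{dist}(y(x),y(x'))\le2r\}\,A_{x'}$$
and $\varepsilon=0.04$. Given $\sigma$, sample $x\sim p_\sigma$ classically and output $y(x)$.

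For the analysis, draw $x'\sim p_\rho$ independently. The probability that $y(x)$ and $y(x')$ are within $2r$ is
$$\mathbb E\operatorname{tr}\big(Q(\sigma)\rho^{\otimes n}\big)\ge\operatorname{tr}\big(Q(\rho)\rho^{\otimes n}\big)-0.04\ge0.81-0.04.$$
Except with probability $0.1$, the point $y(x')$ is within $r$ of $\phi(\rho)$. So $y(x)$ is within $3r$ of $\phi(\rho)$ with probability at least $0.67$. $\square$

Applying the corollary to $\rho^{\otimes t}$, with $d^t$ in place of $d$, gives the same statements for algorithms that measure blocks of $t$ copies jointly.

## 4 Bounding the Number of Cells: Proof of Lemma 3.2

Throughout, $M$ is doubly bounded and $\Lambda=\Lambda_M$.

### 4.1 Choosing a Distribution on the Packing

**Lemma 4.1.** *Let $\omega_1,\dots,\omega_N$ be states in dimension $D$, and let $\lambda>0$. There is a distribution $\nu$ on $[N]$ with the following properties.*

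*(i) For every finitely valued $Z$ jointly distributed with $i\sim\nu$, the states $\mathbb E[\omega_i\mid Z]$ satisfy $\chi(Z)\le\mathcal I(Z;i)/\lambda$.*

*(ii) If two independent draws from $\nu$ agree with probability at least $1/2$, then $\log N\le2\lambda\log D+2\log2$.*

*Proof.* Let $\nu$ maximize $\Psi(\nu)=H(\nu)-\lambda S(\sum_i\nu_i\omega_i)$. If $\nu_Z$ is the law of $i$ given $Z$, then $\Psi(\nu)\ge\mathbb E\Psi(\nu_Z)$. This rearranges to (i).

Comparison with the uniform distribution gives $H(\nu)\ge\log N-\lambda\log D$. Under the hypothesis of (ii), $\nu$ has an atom of mass at least $1/2$, so $H(\nu)\le\log2+\frac12\log N$. Together these prove (ii). $\square$

For Hermitian $O$, write $V_\omega(O)=\operatorname{tr}(\omega O^2)-\operatorname{tr}(\omega O)^2$ for the variance of measuring $O$ on $\omega$.

**Lemma 4.2.** *If $\lambda=2$ in Lemma 4.1, then for every Hermitian $O$,*
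$$\operatorname{Var}_{i\sim\nu}\big(\operatorname{tr}(O\omega_i)\big)\le\mathbb E_{i\sim\nu}V_{\omega_i}(O).$$

*Proof.* Shift $O$ so that $g(i)=\operatorname{tr}(O\omega_i)$ has mean zero. Let $\xi$ be the outcome of measuring $O$ on $\omega_i$. For small $t$, let $Z$ be a sign with $\mathbb E[Z\mid i]=tg(i)$, independent of $\xi$ given $i$. Then
$$\mathcal I(Z;i)=\tfrac{t^2}2\,\mathbb Eg^2+O(t^4),\qquad\mathcal I(Z;\xi)=\tfrac{t^2}2\,\mathbb E\big[\mathbb E[g\mid\xi]^2\big]+O(t^4).$$
By (1) and Lemma 4.1(i), the second quantity is at most half the first. Letting $t\to0$ gives $\mathbb E[\mathbb E[g\mid\xi]^2]\le\frac12\mathbb Eg^2$.

Since $g=\mathbb E[\xi\mid i]$, Cauchy–Schwarz gives
$$(\mathbb Eg^2)^2=(\mathbb E\,g\xi)^2\le\tfrac12\,\mathbb Eg^2\cdot\mathbb E\xi^2.$$
The claim follows from $\mathbb E\xi^2=\mathbb Eg^2+\mathbb EV_{\omega_i}(O)$. $\square$

### 4.2 Estimating a High Matrix Power

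The next lemma is where the bound on the partial transpose enters. Let $(e_u)$ be an orthonormal basis of the Hermitian $b\times b$ matrices.

**Lemma 4.3.** *Let $K$ be doubly bounded on $\mathbb C^a\otimes\mathbb C^b$, let $m\ge1$ be an integer, and let $h=1/(6\sqrt m)$. There are Hermitian operators $O_u$ on $(\mathbb C^a)^{\otimes m}$ such that for every state $\alpha$, the matrix $y=(I+h\Lambda_K(\alpha))^m$ satisfies*
$$\operatorname{tr}(O_u\alpha^{\otimes m})=\operatorname{tr}(e_uy),\qquad\sum_uV_{\alpha^{\otimes m}}(O_u)\le\tfrac18\|y\|_F^2 .$$

*Proof.* On $(\mathbb C^a)^{\otimes m}\otimes\mathbb C^b$, let $K_j$ be $K$ acting on copy $j$ and on $\mathbb C^b$. Define
$$Y=(I+hK_1)\cdots(I+hK_m)=\sum_uY_u\otimes e_u,\qquad O_u=\tfrac12(Y_u+Y_u^\dagger).$$
The partial expectation of $Y$ in $\alpha^{\otimes m}$ is $y$, which is Hermitian. This proves the first identity.

We have $O_u^2\preceq\frac12(Y_u^\dagger Y_u+Y_uY_u^\dagger)$. Taking the expectations of $Y^\dagger Y$ and $YY^\dagger$ one copy at a time, from the middle outwards, gives
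$$\sum_u\operatorname{tr}(O_u^2\alpha^{\otimes m})\le\operatorname{tr}\mathcal E^m(I),\tag{2}$$
where
$$\mathcal E(X)=\operatorname{tr}_1\big[(\alpha\otimes I)(I+hK)(I\otimes X)(I+hK)\big].$$

Work in an eigenbasis of $\alpha$, with eigenvalues $q_r$. Let $K_{rs}=K_{sr}^\dagger$ be the $b\times b$ blocks of $K$. Put
$$G=\Lambda_K(\alpha),\qquad P=I+hG,\qquad\mathcal R(X)=\sum_{r,s}q_rK_{rs}XK_{sr}.$$
For $X\succeq0$,
$$0\preceq\mathcal E(X)=PXP+h^2\big(\mathcal R(X)-GXG\big)\preceq PXP+h^2\mathcal R(X).\tag{3}$$

The two norm bounds on $K$ give
$$\sum_sK_{rs}K_{sr}=(K^2)_{rr}\preceq I,\qquad\sum_sK_{sr}K_{rs}=\big((K^\Gamma)^2\big)_{rr}\preceq I.$$
So $\mathcal R(I)\preceq I$, and $\mathcal R$ does not increase the trace of positive matrices.

It follows that $\|\mathcal R(X)\|_p\le\|X\|_p$ for all $X\succeq0$ and $1\le p\le\infty$. Indeed, let $(v_k)$ and $(w_l)$ be eigenbases of $X$ and $\mathcal R(X)$. The matrix with entries $w_l^\dagger\mathcal R(v_kv_k^\dagger)w_l$ maps the eigenvalues of $X$ to those of $\mathcal R(X)$. It is nonnegative with row and column sums at most $1$, so it contracts $\ell_p$.

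Let $X_j=\mathcal E^j(I)$, and read $m/0$ as $\infty$. For $1\le j\le m$, (3) and Hölder's inequality give
$$\|X_j\|_{m/j}\le\big(\|P\|_{2m}^2+h^2b^{1/m}\big)\,\|X_{j-1}\|_{m/(j-1)}.$$
Since $P\succeq I/2$, we have $b^{1/m}\le4\|P\|_{2m}^2$. Iterating from $\|X_0\|_\infty=1$,
$$\operatorname{tr}X_m\le(1+4h^2)^m\operatorname{tr}P^{2m}\le e^{1/9}\|y\|_F^2\le\tfrac98\|y\|_F^2.$$
Substitute this in (2) and subtract $\sum_u\operatorname{tr}(e_uy)^2=\|y\|_F^2$. $\square$

### 4.3 A First Packing Bound

**Proposition 4.4.** *For $0<\delta\le1$, every $\delta$-packing for $M$ satisfies $\log N\lesssim\delta^{-2}\log(2a)\log^2(2b)$.*

*Proof.* Let $m=\lceil(24\log(4b)/\delta)^2\rceil$ and $h=1/(6\sqrt m)$. Apply Lemma 4.1 to the states $\alpha_i^{\otimes m}$ with $\lambda=2$. Draw $\alpha,\alpha'$ independently from the packing according to $\nu$, and set
$$G=\tfrac12\Lambda(\alpha-\alpha'),\qquad y_\pm=(I\pm hG)^m,\qquad W=\mathbb E\|y_+\|_F^2.$$
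By symmetry $y_+$ and $y_-$ have the same law.

Condition on $\alpha'$. Then $G=\Lambda_K(\alpha)$ for the doubly bounded operator $K=\frac12(M-I\otimes\Lambda(\alpha'))$. Apply Lemma 4.2 to each $O_u$ of Lemma 4.3 and sum over $u$. This shows that the conditional variance of $y_+$, in Frobenius norm, is at most $\frac18\mathbb E[\|y_+\|_F^2\mid\alpha']$.

The same holds after conditioning on $\alpha$, using $K=\frac12(I\otimes\Lambda(\alpha)-M)$. The Efron–Stein inequality now gives $\mathbb E\|y_+-\mathbb Ey_+\|_F^2\le W/4$. As $y_+$ and $y_-$ have the same law,
$$\mathbb E\|y_+-y_-\|_F^2\le W.$$

On the other hand, $\operatorname{tr}(y_+y_-)=\operatorname{tr}(I-h^2G^2)^m\le b$. So the left side is at least $2W-2b$, and therefore $W\le2b$. Consequently
$$\mathbb E\,e^{hm\|G\|_{\mathsf{op}}}\le\mathbb E(1+h\|G\|_{\mathsf{op}})^{2m}\le\mathbb E\big(\|y_+\|_F^2+\|y_-\|_F^2\big)\le4b.$$
By Jensen's inequality,
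$$\mathbb E\|\Lambda(\alpha-\alpha')\|_{\mathsf{op}}\le\frac{12\log(4b)}{\sqrt m}\le\frac\delta2.$$
Distinct points of the packing are more than $\delta$ apart, so $\alpha=\alpha'$ with probability at least $1/2$. Lemma 4.1(ii) gives $\log N\le4m\log a+2\log2$. $\square$

### 4.4 Exchanging the Two Sides

Proposition 4.4 already gives a polynomial simulation. In our application $b$ is much larger than $a$, so we save a factor of $n$ by applying it to the other side.

*Proof of Lemma 3.2.* Let $\mathcal G$ consist of the operators $\pm\operatorname{tr}_2[(I\otimes\beta)M]$, where $\beta$ ranges over the states on $\mathbb C^b$. Each has norm at most $1$, and for Hermitian $\Delta$,
$$\|\Lambda(\Delta)\|_{\mathsf{op}}=\sup_{O\in\mathcal G}\operatorname{tr}(O\Delta).$$
Apply Proposition 4.4 with the tensor factors exchanged. For some $1\le B\lesssim\log(2b)\log^2(2a)$ and every $j\ge1$, the set $\mathcal G$ has a $2^{-j}$-net $\mathcal G_j$ in operator norm with $\log|\mathcal G_j|\le4^jB$. Put $\mathcal G_0=\{0\}$.

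Let $\ell=\lceil\log_2(16/\delta)\rceil$ and $\lambda=(48\ell/\delta)^2B$. Apply Lemma 4.1 to the packing $\alpha_1,\dots,\alpha_N$ itself. Let $\alpha$ be drawn according to $\nu$, with mean $\bar\alpha$.

Consider any Hermitian $O_1,\dots,O_R$ of norm at most $s$. Let $Z$ be an index maximizing $\operatorname{tr}(O_Z(\alpha-\bar\alpha))$. By (1) and Lemma 4.1(i),
$$\mathbb E\max_r\operatorname{tr}\big(O_r(\alpha-\bar\alpha)\big)\le s\,\mathbb E\big\|\mathbb E[\alpha\mid Z]-\bar\alpha\big\|_{\mathsf{tr}}\le s\sqrt{2\log R/\lambda}.\tag{4}$$

Write each $O\in\mathcal G$ as a sum of $\ell$ differences between its nearest points in consecutive nets, plus a remainder of norm at most $2^{-\ell}$. The $j$-th difference has norm at most $3\cdot2^{-j}$ and takes at most $\exp(2\cdot4^jB)$ values. Applying (4) at each level,
$$\mathbb E\|\Lambda(\alpha-\bar\alpha)\|_{\mathsf{op}}\le6\ell\sqrt{B/\lambda}+2^{1-\ell}\le\delta/4.$$
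Two independent draws are therefore at expected distance at most $\delta/2$, so they agree with probability at least $1/2$. Lemma 4.1(ii) gives $\log N\le2\lambda\log a+2\log2$, which is the stated bound. $\square$

## 5 A One-Copy Characterization

**Definition 5.1.** Let $k$ be a positive integer. A prior $\mu$ is *$k$-opaque* if $\mathcal I(Z;z)\le1/k$ whenever:

- $Z$ takes at most $2^k$ values and is jointly distributed with $\rho\sim\mu$;
- $z$ is the outcome of a fixed POVM on one copy of $\rho$, independent of $Z$ given $\rho$.

The *opacity* $\mathsf{Op}(\Pi)$ of $\Pi=(\mathcal Y,\mathcal N)$ is the supremum of the $k$ for which some $k$-opaque prior on $\mathcal Y\cup\mathcal N$ gives both sets mass at least $1/4$. It is $0$ if there is no such $k$.

**Theorem 5.2.** *For every promise problem $\Pi$ on $\mathbb C^d$,*
$$\mathsf{Op}(\Pi)\lesssim\mathsf{Sep}(\Pi)^3\log^2(2\,\mathsf{Sep}(\Pi))\log^4d,\qquad\mathsf{Sep}(\Pi)\le\mathsf{One}(\Pi)\lesssim(\mathsf{Op}(\Pi)+1)^3\log d.$$

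The first inequality comes from the fact that a draw from an opaque prior behaves like the mean of that prior.

**Lemma 5.3.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1$. Suppose $\mu$ is $k$-opaque with mean $\sigma$, and $k\ge C\varepsilon^{-2}n^3\log^4(d)\log^2(2n/\varepsilon)$. Then every separable test on $n$ copies satisfies $\mathbb E_{\rho\sim\mu}|Q(\rho)-Q(\sigma)|\le\varepsilon$.*

*Proof.* Take the cells of Lemma 3.3 with accuracy $\varepsilon/2$. For large $C$ there are at most $2^k$ of them. Let $\kappa$ be the first cell containing $\rho$, and let $\rho'=\mathbb E[\rho\mid\kappa]\in\mathcal C_\kappa$. Opacity, applied to $\kappa$ and the POVM $E^\sigma$, says that
$$\mathbb E\,\mathrm{KL}\big(E^\sigma(\rho')\,\|\,E^\sigma(\sigma)\big)\le1/k.$$
By Lemma 3.1, $\mathbb E|Q(\rho)-Q(\sigma)|\le\varepsilon/2+4\sqrt{n/k}\le\varepsilon$. $\square$

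In particular, suppose $\mu$ gives mass at least $1/4$ to both $\mathcal Y$ and $\mathcal N$. Then no separable test on $n$ copies distinguishes either conditional mixture from the single state $\sigma$ with advantage above $4\varepsilon$.

*Proof of Theorem 5.2.* Suppose a test solves $\Pi$ and $\mu$ gives both sets mass at least $1/4$. Then $\mathbb E_\mu|Q(\rho)-c|\ge1/12$ for every real $c$. Lemma 5.3 with $\varepsilon=1/20$ gives the first inequality.

For the last inequality, assume $k=\mathsf{Op}(\Pi)+1$ is finite, and fix a prior on $\mathcal Y\cup\mathcal N$. The algorithm works in batches. If one answer has posterior probability above $3/4$, it stops and outputs that answer. Otherwise the posterior is not $k$-opaque, as witnessed by some $Z$ and some POVM. The algorithm applies that POVM to $2k^2$ fresh copies.

Condition on the earlier batches, and let $z_1,z_2,\dots$ be the new outcomes. Since $H(Z)\le k$, the chain rule gives some $j\le2k^2$ with $\mathcal I(Z;z_j\mid z_{<j})\le1/(2k)$. For this $j$,
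$$\mathcal I(z_{<j};z_j)\ge\mathcal I(Z;z_j)-\mathcal I(Z;z_j\mid z_{<j})\ge\frac1{2k}.$$
By Holevo's bound and the concavity of $S$, the batch lowers the entropy of the posterior mean by at least $1/(2k)$ in expectation.

That entropy lies in $[0,\log d]$, so the expected number of batches is at most $2k\log d$. Cut the algorithm off after $\lceil40k\log d\rceil$ batches. Its average error is then at most $1/4+1/20<1/3$, and it uses $O(k^3\log d)$ copies. The minimax argument of Theorem 3.4, applied to sufficiently fine finite nets of $\mathcal Y$ and $\mathcal N$, removes the prior. $\square$

## 6 A Search Problem That Needs a Second Pass

We cross two instances of the hidden matching problem [BJK04], so that each copy holds the question to be asked of the other. For related comparisons of one-way and two-way referees in communication complexity, see [HKL+25].

Let $L=2^q$ and $d=L^2$, and index the basis of $\mathbb C^L$ by $\mathbb F_2^q$. For an array of signs $s=(s_{\ell,i})$, define
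$$\psi_\ell=\frac1{\sqrt L}\sum_is_{\ell,i}|i\rangle,\qquad\rho_s=\frac1L\sum_\ell|\ell\rangle\langle\ell|\otimes\psi_\ell\psi_\ell^\dagger.$$
A valid answer consists of distinct labels $\ell,\ell'$, any indices $i,i'$, and the two signs
$$s_{\ell,i}\,s_{\ell,i+c}\qquad\text{and}\qquad s_{\ell',i'}\,s_{\ell',i'+c},\qquad\text{where }c=\ell+\ell'.$$

**Theorem 6.1.** *Two passes over two copies of $\rho_s$ find a valid answer with probability $1-1/L$. For uniformly random $s$, a one-pass algorithm on $T$ copies succeeds with probability at most*
$$\frac12+\frac T{\sqrt{2L}}+\frac{T^2}{2L}.$$

*Proof.* In the first pass, read both labels. If they differ, use the second pass to measure both remaining registers in the basis $(|i\rangle\pm|i+c\rangle)/\sqrt2$. The outcomes give a valid answer.

For the lower bound, fix the algorithm's randomness. Since $\rho_s$ is block diagonal, we may assume that at step $t$ it reads the label $\ell_t$ and then applies a rank-one POVM to the second register. Let the unit vector $v_t$ describe the outcome. Some label repeats with probability at most $T^2/(2L)$.

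Condition on a transcript with no repeated label. The rows of $s$ are then independent, and unseen rows are uniform. Row $\ell_t$ has density $|\sum_i\bar v_{t,i}s_{\ell_t,i}|^2$ with respect to the uniform distribution. So for $c\ne0$, the sign $s_{\ell_t,i}s_{\ell_t,i+c}$ has mean $2\operatorname{Re}(\bar v_{t,i}v_{t,i+c})$. It can be guessed with probability at most $\frac12+\sqrt{B_t(c)}$, where
$$B_t(c)=\sum_i|v_{t,i}|^2|v_{t,i+c}|^2,\qquad\sum_cB_t(c)=1.$$

An answer using an unseen label is valid with probability at most $1/2$. An answer using $\ell_t$ and $\ell_{t'}$ with $t<t'$ is valid with probability at most $\frac12+\sqrt{B_t(\ell_t+\ell_{t'})}$.

Without the conditioning, $\ell_{t'}$ is uniform and independent of $(\ell_t,v_t)$. Hence
$$\mathbb E\sum_{t<t'}B_t(\ell_t+\ell_{t'})\le\frac{T^2}{2L}.$$
Bounding the chosen term by this sum and applying Jensen's inequality proves the claim. $\square$

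## 7 Conclusion

For promise problems about quantum states, one-pass algorithms, LOCC protocols and separable measurements have the same copy complexity up to a polynomial in that complexity and the number of qubits. Up to the same kind of loss, it is determined by a property of a single copy. The simulation extends to estimation with a factor of three in accuracy, and it fails exponentially for search.

We have not determined the best exponent in Theorem 3.4, or whether the factor of three in Corollary 3.5 can be lowered. Our simulator is also computationally inefficient. It would be interesting to know when an efficient multi-pass algorithm has an efficient one-pass counterpart.
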